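\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
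\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\one}{\bm{1}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vl}{\bm{\lambda}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\begin{document}

\title{Statistical Queries from Coarse Labels\\ with Nearly Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coarse label is a set of classes that contains the true one. Fotakis, Kalavasis, Kontonis and Tzamos (COLT 2021) showed that a statistical query over $k$ fine labels can be answered to tolerance $\tau$, with probability $1-\delta$, from $\widetilde O(k^4\log(1/\delta)/(\alpha^2\tau^3))$ coarsely labeled examples, provided that the unknown coarsening preserves an $\alpha$ fraction of total variation distance.

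We give a polynomial-time algorithm that needs only $O((k+\log(1/\delta))/(\alpha^2\tau^2))$ examples under the same assumptions. We also prove that $\Omega((k/\log k+\log(1/\delta))/(\alpha^2\tau^2))$ examples are necessary for small $\alpha,\tau$ and $k\gtrsim\log(1/\alpha)$, even to estimate the probability of a single label. In this range the dependence on $\alpha$, $\tau$ and $\delta$ is therefore optimal, and the dependence on $k$ is optimal up to one factor of $\log k$. When the coarsening is known, the sample complexity does not depend on $k$, so the nearly linear dependence is the price of not knowing how the labels were coarsened.
\end{abstract}

\section{Introduction}

Annotators often report less than the class of an example. One of them can name the species of every bird but calls all fish ``fish'', and another does the opposite. A dataset pooled from such annotators may determine the fine classes statistically even if no single label does. The learner usually has no description of the annotators, and there may be exponentially many ways in which they group the classes.

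Fotakis, Kalavasis, Kontonis and Tzamos \cite{FKKT21} gave a general method for learning from such data. Their main theorem simulates the Statistical Query (SQ) oracle of \cite{Kea98} for the fine labels, using coarse labels alone. Every SQ algorithm, including gradient methods \cite{FGV17}, can then be run on coarse data. The simulation is expensive, however: its sample size grows as the fourth power of the number of classes and the third power of the inverse tolerance. In this paper we determine its cost up to a logarithm of the number of classes.

\subsection{Our Model and Results}

We work in the model of \cite{FKKT21} and add no assumptions to it.

\begin{definition}[Coarsely Labeled Examples \cite{FKKT21}]
Let $\D$ be a distribution on $\X\times[k]$ and let $\pi$ be a distribution on partitions of $[k]$. Draw $(x,z)\sim\D$ and $\cS\sim\pi$ independently, and let $S$ be the cell of $\cS$ with $z\in S$. The law of $(x,S)$ is denoted by $\D_\pi$. For a distribution $\vu$ on $[k]$, the law of $S$ when $z\sim\vu$ is denoted by $\vu_\pi$.
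\end{definition}

\begin{definition}[Information Preservation \cite{FKKT21}]
For $\alpha\in(0,1]$, the partition distribution $\pi$ is $\alpha$-information preserving if $\TV(\vu_\pi,\vu'_\pi)\ge\alpha\cdot\TV(\vu,\vu')$ for all distributions $\vu,\vu'$ on $[k]$.
\end{definition}

The learner receives independent samples from $\D_\pi$. It knows neither $\D$ nor $\pi$, and it does not see the other cells of $\cS$. Given a query $q:\X\times[k]\to[-1,1]$, it must estimate $\E_{\D}[q(x,z)]$ within $\tau$, with probability at least $1-\delta$. The algorithm of \cite{FKKT21} does so with
\begin{equation}\label{eq:old}
\widetilde O\left(\frac{k^4\log(1/\delta)}{\alpha^2\tau^3}\right)
\end{equation}
examples. To our knowledge this bound has not been improved. With fine labels, $O(\log(1/\delta)/\tau^2)$ examples are enough, whatever the value of $k$.

\begin{question}
How many coarsely labeled examples does a statistical query require? Can the rate $1/\tau^2$ be recovered efficiently, and must the answer depend on $k$?
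\end{question}

Our main result reduces $k^4$ to $k$ and $1/\tau^3$ to $1/\tau^2$. It also makes the confidence term additive and has no hidden logarithms.

\begin{theorem}[SQ from Linearly Many Coarse Examples]\label{thm:upper}
Let $\pi$ be an unknown $\alpha$-information preserving partition distribution, let $q:\X\times[k]\to[-1,1]$ be computable in time $T$, and let $\tau,\delta\in(0,1)$. Algorithm~\ref{alg:sq} draws
\[
N=O\left(\frac{k+\log(1/\delta)}{\alpha^2\tau^2}\right)
\]
examples from $\D_\pi$, runs in time $\poly(N,T)$, and returns $\hat r$ such that $|\hat r-\E_{\D}[q(x,z)]|\le\tau$ with probability at least $1-\delta$.
\end{theorem}

The value of $\alpha$ is used only to choose the sample size. Along with $\hat r$, the algorithm reports an error bound that is valid for every $\pi$, information preserving or not (Proposition~\ref{prop:main}).

Because $k$ and $\log(1/\delta)$ enter additively, a learning algorithm that asks many queries pays for the number of classes only once.

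\begin{corollary}[Simulating SQ Algorithms]\label{cor:many}
In the setting of Theorem~\ref{thm:upper}, $M$ adaptively chosen queries can all be answered to tolerance $\tau$, in polynomial time and with probability at least $1-\delta$, from a total of
\[
O\left(\frac{k+M\log(2/\tau)+\log(1/\delta)}{\alpha^2\tau^2}\right)
\]
examples. If the queries are fixed in advance, $M\log(2/\tau)$ can be replaced by $\log M$.
\end{corollary}

\paragraph{The Price of an Unknown Coarsening.}
If $\pi$ is known, a standard unbiased estimator needs only $O(\log(1/\delta)/(\alpha\tau)^2)$ examples (Remark~\ref{rem:known}). One might therefore expect that $k$ can be removed from Theorem~\ref{thm:upper}, or at least moved to a term of lower order in $1/(\alpha\tau)$. Our second result shows that neither is possible.

\begin{theorem}[Lower Bound for a Single Label]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $\alpha,\tau\in(0,c]$, $\delta\in(0,1/3]$ and $k\ge C\log(1/\alpha)$. Fix a label $z^\star\in[k]$. Suppose that an algorithm, for every distribution $\vp$ on $[k]$ and every $\alpha$-information preserving $\pi$, estimates $p_{z^\star}$ within $\tau$ with probability at least $1-\delta$ from $N$ samples of $\vp_\pi$. Then
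\[
N=\Omega\left(\frac{k/\log k+\log(1/\delta)}{\alpha^2\tau^2}\right).
\]
\end{theorem}

This is the query $q(x,z)=\one\{z=z^\star\}$ with a constant context, and the algorithm may use unlimited time. Thus Theorem~\ref{thm:upper} is optimal up to a factor $O(\log k)$ in this range, and up to a constant when also $\log(1/\delta)\ge k$. We do not know whether the factor $\log k$ can be closed. Some relation between $k$ and $\alpha$ is needed in Theorem~\ref{thm:lower}: for $k=2$, the fine label is revealed with probability at least $\alpha$, and $O(\log(1/\delta)/(\alpha\tau^2))$ examples suffice.

\subsection{Related Work}

The closest work is \cite{FKKT21}. Its algorithm splits the query into $k$ terms. For each term it reweights the contexts by rejection sampling and learns the resulting label distribution to accuracy about $\tau/k$. The same paper studies Gaussian mean estimation from coarse samples, a direction continued in \cite{KMZ25,KMZZZ26}, which we do not address. Kleinberg et al.\ \cite{KSTV26} consider a reverse model, in which the learner chooses a set and observes an element of it.

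In statistics, the model is a case of coarsening at random \cite{HR91,GLR97}, and maximum likelihood for set-valued observations goes back at least to \cite{Tur76}. In machine learning it belongs to partial label learning \cite{CST11}. The backward correction of \cite{Cid12,NDRT13,RW18} replaces a loss by a function of the corrupted label with the same expectation, and it requires the corruption process to be known. The risk estimators of \cite{FLH20,WLS21} are instead expressed through the posterior of the fine label given $x$. Our algorithm can be viewed as a backward correction computed from the sample, with neither of these inputs.

Several of our tools are borrowed. Lemma~\ref{lem:ratio} is an auxiliary likelihood bound, for which we claim no novelty. Its proof shrinks the simplex towards the maximizer, as in the analysis of universal portfolios in \cite{BK99}; a related volume argument gives rates without logarithms for mixture density estimation in \cite{CLMQZ26}. We use Cauchy variables to represent $\ell_1$ norms as in \cite{Ind06}, and Lemma~\ref{lem:fresh} is the standard argument for convex programs with sampled constraints \cite{CC05,FW95}. The last step of the lower bound is the moment matching method of \cite{LNS99,CL11,JVHW15,WY16}. The new part of the lower bound is a family of coarsenings under which a linear query becomes a non-smooth function of the observed distribution.

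\section{Notation and Preliminaries}

We assume $k\ge2$. Logarithms are natural unless a base is shown, vectors are bold, and $a_+=\max(a,0)$. The simplex of distributions on $[k]$ is $\Delta^k$. For $\vv\in\R^k$ and $S\subseteq[k]$, let $\vv(S)=\sum_{z\in S}v_z$. The marginal of the fine label under $\D$ is $\vp$, and $\vq_x=(q(x,1),\dots,q(x,k))$. In statements about running time, the values of $q$ are rationals of at most $T$ bits.

Let $w(S)=\Pr_{\cS\sim\pi}[S\in\cS]$. Given $(x,z)$, the set $S$ is observed with probability $w(S)\one\{z\in S\}$. Hence $\sum_{S\ni z}w(S)=1$ for every $z$, and $\vu_\pi(S)=w(S)\vu(S)$. The factor $w(S)$ cancels in Bayes' rule, so for bounded $F$ and $\vp_\pi(S)>0$,
\begin{equation}\label{eq:bayes}
\E[F(x)\mid S]=\frac{\E_{(x,z)\sim\D}[F(x)\one\{z\in S\}]}{\vp(S)}.
\end{equation}
Define the seminorm $\|\vv\|_\pi=\sum_S w(S)|\vv(S)|$. Information preservation says exactly that $\|\vv\|_\pi\ge\alpha\|\vv\|_1$ whenever $\vv([k])=0$.

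\begin{fact}\label{fact:norm}
If $\pi$ is $\alpha$-information preserving, then $\|\vv\|_1\le(3/\alpha)\|\vv\|_\pi$ for all $\vv\in\R^k$.
\end{fact}
\begin{proof}
Let $s=\vv([k])=\sum_Sw(S)\vv(S)$, so that $|s|\le\|\vv\|_\pi$. The vector $\vv'=\vv-s\bm e_1$ sums to zero and has $\|\vv'\|_\pi\le2\|\vv\|_\pi$. Thus $\|\vv\|_1\le\|\vv'\|_1+|s|\le(2/\alpha+1)\|\vv\|_\pi$.
\end{proof}

\begin{remark}[Known Coarsening]\label{rem:known}
By Fact~\ref{fact:norm} and linear programming duality, for each $\vf\in[-1,1]^k$ there is a function $g^{\vf}$ on sets, bounded by $3/\alpha$, with $\sum_{S\ni z}w(S)g^{\vf}(S)=f_z$ for all $z$. Then $g^{\vq_x}(S)$ is an unbiased estimate of the query, and an average of $O(\log(2/\delta)/(\alpha\tau)^2)$ copies is accurate by Hoeffding's inequality. This is the backward correction mentioned above.
\end{remark}

We use uniform convergence in the following form. It follows from \cite[Theorem 8.3.23]{Ver18} and the bounded differences inequality.

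\begin{fact}[VC Inequality]\label{fact:vc}
Consider a class of events of VC dimension at most $k$ and $n$ i.i.d.\ samples. With probability at least $1-\delta$, the empirical frequency of every event in the class is within $O(\sqrt{(k+\log(1/\delta))/n})$ of its probability.
\end{fact}

\section{Statistical Queries from Coarse Data}

In this section we prove Theorem~\ref{thm:upper}. Throughout, the integer $n$ and the accuracy $\eps\in(0,1]$ satisfy
\begin{equation}\label{eq:n}
n\eps^2\ge C_0\,(k+\log(1/\delta))
\end{equation}
for a sufficiently large absolute constant $C_0$. We will eventually take $\eps=\Theta(\alpha\tau)$.

\subsection{Overview of the Proof of Theorem~\ref{thm:upper}}

We would like to imitate Remark~\ref{rem:known}. We cannot learn $w$, since it has exponentially many entries and the sample may never repeat a set. We therefore define the correction only on the observed sets $S_1,\dots,S_n$, and evaluate it on the same examples.

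The first step is to give each observed set a weight $\lambda_i$ that plays the role of $w$. The importance weights $1/(n\vp(S_i))$ would be ideal, but $\vp$ is unknown. We maximize $\sum_i\log\lambda_i$ over the polytope
\[
\cP=\Big\{\vl\in\R^n:\ \lambda_i\ge\tfrac1{2n}\text{ for all }i\in[n],\ \ \sum_{i:\,z\in S_i}\lambda_i\le1\text{ for all }z\in[k]\Big\}.
\]
In Section~\ref{sec:weights} we show that the resulting weights are close to the ideal ones, in the sense that $\vp$ belongs to the confidence set
\[
\cC=\Big\{\vu\in\Delta^k:\ \sum_{i=1}^n\Big|\lambda_i\vu(S_i)-\frac1n\Big|\le\eps\Big\}.
\]

The second step is to solve the equations of Remark~\ref{rem:known} with these weights. Let $\vA$ be the $k\times n$ matrix with entries $A_{zi}=\lambda_i\one\{z\in S_i\}$. For a context $x$ we want a bounded vector $\vg$, which we call a \emph{decoder}, with $\vA\vg\approx\vq_x$. An exact solution need not exist, because some labels are rarely seen. It is also not enough to make the error small on average over $z\sim\vp$ separately for each $x$, because the error could fall on the true label of $x$ every time. We therefore require one vector $\vb$ of error bounds to serve all contexts. For $\vf\in[-1,1]^k$, let
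\[
F(\vf)=\big\{(\vb,B)\in\R_{\ge0}^{k+1}:\ \text{some }\vg\in[-B,B]^n\text{ has }|(\vA\vg)_z-f_z|\le b_z\text{ for all }z\big\},
\]
and let
\[
\cost(\vb,B)=\max_{\vu\in\cC}\langle\vu,\vb\rangle+2\eps B.
\]
The main part of the proof, in Section~\ref{sec:decoders}, shows that the sets $F(\vf)$ have a common point of cost $O(\eps/\alpha)$. We find a point that serves most contexts by imposing the constraints of a second sample.

To break ties, we order the points $\vy\in\R^{k+1}_{\ge0}$ lexicographically by $(\cost(\vy),y_1,\dots,y_{k+1})$. A finite intersection of sets $F(\vf)$ is a polyhedron containing $(\one,0)$, and for $\cC\ne\emptyset$ the cost is a nonnegative maximum of finitely many linear functions. Every such intersection therefore has a \emph{first point} in this order.

Once $(\vb,B)$ is chosen, we define $\vg^x$ for every $x\in\X$. If $(\vb,B)\in F(\vq_x)$, it is the lexicographically smallest $\vg$ that witnesses this membership. Otherwise $\vg^x=\bm0$. The $i$-th example contributes the $i$-th coordinate of its own decoder to the estimate.

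\begin{algorithm}[ht]
\caption{Statistical Queries by Decoding on the Sample.}\label{alg:sq}
\begin{algorithmic}[1]
\State \textbf{Input:} Query $q:\X\times[k]\to[-1,1]$, and $n,\eps$ satisfying \eqref{eq:n}.
\State \textbf{Output:} Estimate $\hat r$ and error bound $R$.
\State Draw $(x_1,S_1),\dots,(x_{2n},S_{2n})$ from $\D_\pi$.
\State Find $\vl\in\cP$ that maximizes $\sum_{i=1}^n\log\lambda_i$ up to an additive error of $1$.
\State \textbf{if} $\cC=\emptyset$ \textbf{then return} $\hat r=0$ and $R=1$.
\State Let $(\vb,B)$ be the first point of $\bigcap_{j=n+1}^{2n}F(\vq_{x_j})$.
\State Compute the decoders $\vg^{x_1},\dots,\vg^{x_n}\in[-B,B]^n$.
\State \textbf{return} $\hat r=\frac1n\sum_{i=1}^n g^{x_i}_i$ and $R=\cost(\vb,B)+\eps$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
Let $\D$ and $\pi$ be arbitrary and assume \eqref{eq:n}. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:sq} has both of the following properties.
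\begin{enumerate}
\item $|\hat r-\E_\D[q(x,z)]|\le R$.
\item If $\pi$ is $\alpha$-information preserving, then $R\le43\eps/\alpha$.
\end{enumerate}
\end{proposition}

\subsection{Learning Weights for the Observed Sets}\label{sec:weights}

The program for $\vl$ is dual to maximum likelihood estimation of $\vp$, so we begin by bounding how much the likelihood can overfit. Almost surely $\vp(S_i)>0$ for all $i$. Define the concave function
\[
\ell(\vu)=\sum_{i=1}^n\log\frac{\vu(S_i)}{\vp(S_i)}\in[-\infty,\infty),
\]
let $\hat\vu$ maximize it over $\Delta^k$, and let $\Lambda=\ell(\hat\vu)$.

\begin{lemma}[Maximum Likelihood Ratio]\label{lem:ratio}
It holds that $\E[e^{\Lambda/8}]\le2^{k-1}$.
\end{lemma}
\begin{proof}
Fix $\vu\in\Delta^k$ and let $r=\vu(S)/\vp(S)$ for $S\sim\vp_\pi$. Then $\E[r]\le1$, so $h(\vu):=n(1-\E[\sqrt r])$ lies in $[0,n]$. We have
\[
\frac{1-r}{1+r}=\frac{1-r}2+\frac{(1-r)^2}{2(1+r)}\le\frac{1-r}2+(1-\sqrt r)^2=2(1-\sqrt r)+\frac{r-1}2 .
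\]
Together with $y^{1/4}\le1+(y-1)/4$, this gives $\E[(2/(1+r))^{1/4}]\le1+h(\vu)/(2n)$. Write $\bar\vu=(\vp+\vu)/2$. By independence,
\begin{equation}\label{eq:moments}
\E\big[e^{\ell(\vu)/2}\big]\le e^{-h(\vu)}\qquad\text{and}\qquad\E\big[e^{-\ell(\bar\vu)/4}\big]\le e^{h(\vu)}.
\end{equation}
With all integrals taken against the uniform measure on $\Delta^k$, set
\[
Z=\int e^{-h(\vu)}d\vu,\qquad X_1=\frac1Z\int e^{\ell(\vu)/2}d\vu,\qquad X_2=\frac1Z\int e^{-\ell(\bar\vu)/4-2h(\vu)}d\vu .
\]
By \eqref{eq:moments}, both $X_1$ and $X_2$ have mean at most $1$. By Cauchy--Schwarz, $\int e^{\ell(\bar\vu)/4}d\vu\ge Z/X_2$.

The map $\vu\mapsto(\hat\vu+\bar\vu)/2$ sends $\Delta^k$ into itself and multiplies volume by $4^{1-k}$. By concavity, the value of $\ell$ at the image of $\vu$ is at least $(\Lambda+\ell(\bar\vu))/2$. Restricting the integral in $X_1$ to the image of this map gives
\[
ZX_1\ge4^{1-k}e^{\Lambda/4}\int e^{\ell(\bar\vu)/4}d\vu\ge4^{1-k}e^{\Lambda/4}Z/X_2 .
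\]
So $e^{\Lambda/8}\le2^{k-1}\sqrt{X_1X_2}$, and $\E[\sqrt{X_1X_2}]\le1$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Accuracy of the Weights]\label{lem:weights}
With probability at least $1-\delta/4$, we have $\vp\in\cC$.
\end{lemma}
\begin{proof}
The derivative of $\ell$ at $\hat\vu$ in the direction $\bm e_z-\hat\vu$ is nonpositive. This says that $\sum_{i:z\in S_i}1/\hat\vu(S_i)\le n$, so the vector with coordinates $1/(n\hat\vu(S_i))$ lies in $\cP$. Put $y_i=\lambda_i\vp(S_i)$. Since $\vl$ is optimal up to an error of $1$,
\[
\sum_i\log(ny_i)\ge\sum_i\log\frac{\vp(S_i)}{\hat\vu(S_i)}-1=-\Lambda-1 .
\]
Moreover, $\sum_iy_i=\sum_zp_z\sum_{i:z\in S_i}\lambda_i\le1$. Complete $(y_i)$ to a probability vector by adding one coordinate, and compare it with the uniform distribution on $[n]$. Pinsker's inequality gives $\sum_i|y_i-1/n|\le\sqrt{2(\Lambda+1)/n}$. By Lemma~\ref{lem:ratio} and Markov's inequality, $\Lambda\le8(k\log2+\log(4/\delta))$ with probability at least $1-\delta/4$. The lemma follows from \eqref{eq:n}.
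\end{proof}

\subsection{Decoders with a Common Error Bound}\label{sec:decoders}

The events $\{S:\vv(S)>0\}$, for $\vv\in\R^k$, are homogeneous halfspaces in the indicator vector of $S$, so their VC dimension is at most $k$. By Fact~\ref{fact:vc}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:vc}
\Pr_{S\sim\vp_\pi}[\vv(S)>0]\le\frac1n\sum_{i=1}^n\one\{\vv(S_i)>0\}+\eps\qquad\text{for all }\vv\in\R^k .
\end{equation}
We call $S_1,\dots,S_n$ \emph{good} if \eqref{eq:vc} holds and $\vp\in\cC$. This happens with probability at least $1-\delta/2$. For a good sample, we can replace each weight $1/n$ in \eqref{eq:vc} by $\lambda_i\vp(S_i)$ at a total cost of $\eps$:
\begin{equation}\label{eq:good}
\sum_Sw(S)\vp(S)\one\{\vv(S)>0\}\le\sum_{i=1}^n\lambda_i\vp(S_i)\one\{\vv(S_i)>0\}+2\eps\qquad\text{for all }\vv\in\R^k .
\end{equation}

An obstruction to a common error bound for $m$ contexts is, by duality, a tuple from the set
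\[
\cV_m=\Big\{(\vv^1,\dots,\vv^m)\in(\R^k)^m:\ \text{some }\vu\in\cC\text{ has }\sum_{j=1}^m|v^j_z|\le u_z\text{ for all }z\Big\}.
\]
This set has $mk$ parameters, far more than $n$ samples can control by a covering argument. The next lemma gets around this by writing the relevant function of the tuple, up to a constant factor, as an average of halfspaces in $\R^k$. Its error term does not depend on $m$.

\begin{lemma}[The Weighted Sample Preserves Information]\label{lem:embed}
If the sample is good, then for every $m\geq 1$ and every $(\vv^1,\dots,\vv^m)\in\cV_m$,
\[
\sum_{j=1}^m\|\vv^j\|_\pi\le2\sum_{j=1}^m\sum_{i=1}^n\lambda_i|\vv^j(S_i)|+12\eps .
\]
\end{lemma}
\begin{proof}
Let $\vu\in\cC$ witness membership in $\cV_m$, and let $\psi(S)=\sum_j|\vv^j(S)|$. Then $\psi(S)\le\vu(S)$, and hence
\begin{equation}\label{eq:split}
\sum_j\|\vv^j\|_\pi=\sum_Sw(S)\psi(S)\le\sum_Sw(S)\min\{\psi(S),\vp(S)\}+\sum_Sw(S)(\vu(S)-\vp(S))_+ .
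\end{equation}
The last sum is $\TV(\vu_\pi,\vp_\pi)$, which also equals $\sum_Sw(S)(\vp(S)-\vu(S))_+$. Apply \eqref{eq:good} to $\vv=t\vp-\vu$ and integrate over $t\in[0,1]$. Since $\int_0^1\vp(S)\one\{t\vp(S)>\vu(S)\}\,dt=(\vp(S)-\vu(S))_+$, we get
\begin{equation}\label{eq:tv}
\TV(\vu_\pi,\vp_\pi)\le\sum_i\lambda_i(\vp(S_i)-\vu(S_i))_++2\eps\le4\eps ,
\end{equation}
where the last step uses $\vp,\vu\in\cC$.

For the other sum in \eqref{eq:split}, let $\xi_1,\dots,\xi_m$ be independent standard Cauchy variables, and let $\vv=\sum_j\xi_j\vv^j-\vp$. For each fixed $S$, the variable $\sum_j\xi_j\vv^j(S)$ has the law of $\psi(S)\xi_1$. So when $\vp(S)>0$,
\[
\Pr_{\xi}[\vv(S)>0]=\frac1\pi\arctan\frac{\psi(S)}{\vp(S)} .
\]
For $t\ge0$ we have $\frac14\min\{t,1\}\le\frac1\pi\arctan t\le\frac12\min\{t,1\}$. Taking the expectation of \eqref{eq:good} over $\xi$ therefore gives
\[
\frac14\sum_Sw(S)\min\{\psi(S),\vp(S)\}\le\frac12\sum_i\lambda_i\psi(S_i)+2\eps .
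\]
Substituting this and \eqref{eq:tv} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{lemma}[Existence of Decoders]\label{lem:exist}
Suppose that the sample is good and $\pi$ is $\alpha$-information preserving. For any $\vf^1,\dots,\vf^m\in[-1,1]^k$, the set $\bigcap_jF(\vf^j)$ has a point of cost at most $42\eps/\alpha$.
\end{lemma}
\begin{proof}
Let $B=6/\alpha$. For $G=(\vg^1,\dots,\vg^m)\in([-B,B]^n)^m$, define $\vb(G)$ by
\[
b_z(G)=\max_j|f^j_z-(\vA\vg^j)_z| .
\]
Then $(\vb(G),B)\in\bigcap_jF(\vf^j)$, and
\[
\max_{\vu\in\cC}\langle\vu,\vb(G)\rangle=\max_{(\vv^j)\in\cV_m}\sum_j\langle\vv^j,\vf^j-\vA\vg^j\rangle .
\]
The sum on the right is affine in $G$ and linear in $(\vv^j)$, and both range over compact convex sets. Also $\langle\vv,\vA\vg\rangle=\sum_i\lambda_ig_i\vv(S_i)$. By the minimax theorem,
\begin{equation}\label{eq:dual}
\min_G\max_{\vu\in\cC}\langle\vu,\vb(G)\rangle=\max_{(\vv^j)\in\cV_m}\Big(\sum_j\langle\vv^j,\vf^j\rangle-B\sum_{j}\sum_i\lambda_i|\vv^j(S_i)|\Big).
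\end{equation}
By Fact~\ref{fact:norm}, $\sum_j\langle\vv^j,\vf^j\rangle\le(3/\alpha)\sum_j\|\vv^j\|_\pi$.

We apply Lemma~\ref{lem:embed} with its constant $12$ lowered to $10$, which is justified as follows. In the last step of its proof, average \eqref{eq:vc} over $\xi$ first, and only then replace $1/n$ by $\lambda_i\vp(S_i)$. This gives
\[
\frac14\sum_Sw(S)\min\{\psi(S),\vp(S)\}\le\frac1{2n}\sum_i\min\Big\{\frac{\psi(S_i)}{\vp(S_i)},1\Big\}+\eps\le\frac12\sum_i\lambda_i\psi(S_i)+\frac{3\eps}2 ,
\]
so the total error in \eqref{eq:split} is $6\eps+4\eps$. Hence \eqref{eq:dual} is at most $30\eps/\alpha$, and the cost is at most $30\eps/\alpha+2\eps B=42\eps/\alpha$.
\end{proof}

It remains to check that the point chosen by the algorithm also serves contexts that it has not seen.

\begin{lemma}[Fresh Contexts]\label{lem:fresh}
Fix $S_1,\dots,S_n$ such that $\cC\ne\emptyset$. With probability at least $1-\delta/4$ over $x_{n+1},\dots,x_{2n}$, the point chosen by Algorithm~\ref{alg:sq} satisfies $\Pr_{(x,z)\sim\D}[(\vb,B)\notin F(\vq_x)]\le\eps$.
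\end{lemma}
\begin{proof}
Let $d=k+1$ and $F_j=F(\vq_{x_{n+j}})$. For nonempty $I\subseteq[n]$, let $\vy_I$ be the first point of $\bigcap_{j\in I}F_j$, and write $\vy^\star=\vy_{[n]}$. The set $E$ of points of $\R^d_{\ge0}$ that strictly precede $\vy^\star$ is convex. Indeed, a proper convex combination of two such points has cost at most $\cost(\vy^\star)$. If equality holds, both points have that cost and are lexicographically smaller than $\vy^\star$, and so is the combination.

The convex sets $E,F_1,\dots,F_n$ have no common point. By Helly's theorem, some $d+1$ of them have no common point, and $E$ must be among these. Hence $\vy^\star=\vy_I$ for some $I$ of size $d$.

For a fixed $I$, the point $\vy_I$ is independent of the other $n-d$ contexts. If a fresh context violates it with probability more than $\eps$, then it satisfies all their constraints with probability at most $e^{-\eps(n-d)}$. Using $\binom nd\le(en/d)^d\le e^{2\sqrt{nd}}$ and \eqref{eq:n}, the failure probability is at most
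\[
e^{2\sqrt{nd}-\eps(n-d)}\le e^{-\eps n/4}\le\delta/4.\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Condition on $S_1,\dots,S_n$ and $x_{n+1},\dots,x_{2n}$. With probability at least $1-3\delta/4$, the sample is good and the conclusion of Lemma~\ref{lem:fresh} holds, and we assume both. The second property then follows from Lemma~\ref{lem:exist}, since the first point minimizes the cost.

The conditioning determines $\vl$, $(\vb,B)$ and the whole map $x\mapsto\vg^x$. The contexts $x_1,\dots,x_n$ remain independent, with laws given by \eqref{eq:bayes}. Thus $\hat r$ is an average of independent variables in $[-B,B]$, and its conditional mean is
\[
\bar r=\E_{(x,z)\sim\D}\Big[\sum_{i=1}^n\frac{\one\{z\in S_i\}}{n\vp(S_i)}\,g^x_i\Big].
\]
By Hoeffding's inequality, $|\hat r-\bar r|\le\eps B$ except with probability $2e^{-n\eps^2/2}\le\delta/4$. Since $\vp\in\cC$,
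\[
\Big|\bar r-\E_{\D}[(\vA\vg^x)_z]\Big|\le B\sum_{i=1}^n\vp(S_i)\Big|\frac1{n\vp(S_i)}-\lambda_i\Big|\le\eps B .
\]
Finally, $|(\vA\vg^x)_z-q(x,z)|$ is at most $b_z$ when $(\vb,B)\in F(\vq_x)$. Otherwise $\vg^x=\bm0$, and it is at most $1$. Hence
\[
\Big|\E_\D[(\vA\vg^x)_z]-\E_\D[q(x,z)]\Big|\le\langle\vp,\vb\rangle+\eps\le\max_{\vu\in\cC}\langle\vu,\vb\rangle+\eps .
\]
The three bounds add up to $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eps=1/\lceil43/(\alpha\tau)\rceil$ and the smallest $n$ that satisfies \eqref{eq:n}. Proposition~\ref{prop:main} gives the accuracy, with $N=2n$.

For the running time, note that $[\frac1{2n},\frac1n]^n\subseteq\cP\subseteq[0,1]^n$, and that the partial derivatives of the concave function $\sum_i\log\lambda_i$ are at most $2n$ on $\cP$. The ellipsoid method therefore finds a suitable rational $\vl$ in polynomial time. Next, $\max_{\vu\in\cC}\langle\vu,\vb\rangle$ is the value of a linear program with $O(n+k)$ variables and constraints. Replace it by its dual, whose constraints are linear in $\vb$, and introduce a vector $\vg$ for each of the $n$ contexts of the second sample. Finding the first point is then a lexicographic linear program of size $\poly(n,T)$. So is the computation of each decoder.
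\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
We use one sample for all queries. For queries fixed in advance, apply Theorem~\ref{thm:upper} with failure probability $\delta/M$. For adaptive queries, we count transcripts as in \cite{DFH15}. Run Algorithm~\ref{alg:sq} with tolerance $\tau/2$, project its answer to $[-1,1]$, and round to the nearest multiple of $\tau$. There are at most $4/\tau$ possible answers. Once the randomness of the SQ algorithm is fixed, all queries that it could ever ask lie in a family of size at most $(4/\tau)^M$ that does not depend on the sample. Apply Theorem~\ref{thm:upper} with failure probability $\delta(\tau/4)^M$ and take a union bound over this family.
\end{proof}

\section{A Lower Bound for Unknown Partition Distributions}

In this section we prove Theorem~\ref{thm:lower}. There are no contexts, and we write $\vp(z)$ for the probability of the label $z$.

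\subsection{Sketch of the Proof of Theorem~\ref{thm:lower}}

The construction starts from three labels $a,h,h'$ and a parameter $s\in[0,1]$. The \emph{$s$-split} of these labels is the random partition
\[
\begin{cases}
\{a\},\{h\},\{h'\}&\text{with probability }s,\\
\{a,h\},\{h'\}&\text{with probability }(1-s)/2,\\
\{a,h'\},\{h\}&\text{with probability }(1-s)/2.
\end{cases}
\]
It is $1/3$-information preserving for every $s$. Now give the three labels the probabilities $s$, $(1-s)/2$ and $(1-s)/2$, with the same $s$. The effects of $s$ on the labels and on the partition cancel to first order: we observe $\{a\}$ with probability $s^2$, and each of the other four sets with probability $(1-s^2)/4$. The probability of the label $a$ is thus the \emph{square root} of an observable probability.

With $m=\Theta(k)$ such blocks, the total mass of the $a$-labels is essentially a sum of $m$ square roots. As for the power sums studied in \cite{JVHW15}, moment matching shows that estimating it within $\eta$ takes $\Omega(m/(\eta^2\log m))$ samples. To obtain the dependence on $\alpha$, we attach a chain of $O(\log(1/\alpha))$ labels. Each link doubles the effect of this mass and reveals nothing about it. The probability of the last label, known within $\tau$, then determines the mass within $\eta=O(\alpha\tau)$.

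\subsection{The Hard Instances}

Let $L=\lfloor\log_2(1/(24\alpha))\rfloor$ and $m=\lfloor(k-2L-1)/3\rfloor$. For suitable $c$ and $C$ in Theorem~\ref{thm:lower}, we have $L\ge1$ and $m\ge k/4$, and $m$ exceeds any prescribed absolute constant. The labels consist of $m$ blocks $\{a_i,h_i,h_i'\}$, $L$ pairs $Y_1,\dots,Y_L$, one label $o$, and at most two spare labels. We name them so that $z^\star\in Y_L$. Put
\[
Y_0=\{a_1,\dots,a_m\},\qquad K=Y_1\cup\dots\cup Y_L\cup\{o\}.
\]
The instances are indexed by $\vt\in\R^m_{\ge0}$. Define
\[
H=\sum_{i=1}^m(1+t_i^2),\qquad\mu_i=\frac{1+t_i^2}H,\qquad s_i=\frac{t_i}{\sqrt{1+t_i^2}},\qquad\Phi(\vt)=\sum_{i=1}^m\mu_is_i ,
\]
and call $\vt$ \emph{admissible} if $\Phi(\vt)\le2^{-L}/4$. The partition distribution $\pi$ is the following mixture.
\begin{enumerate}
\item With probability $1/2$, the set $K$ is one cell, the spare labels are singletons, and each block $i$ is partitioned by an independent $s_i$-split.
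\item For each $j\in[L]$ and $y\in Y_j$, with probability $2^{-j-2}$, the cells are $Y_{j-1}\cup\{y\}$ and its complement.
\item With the remaining probability $2^{-L-1}$, the only cell is $[k]$.
\end{enumerate}
For admissible $\vt$, the label distribution is given by
\begin{equation}\label{eq:p}
\vp(a_i)=\frac{\mu_is_i}2,\qquad\vp(h_i)=\vp(h'_i)=\frac{\mu_i(1-s_i)}4,\qquad\vp(y)=\frac{2^{j-L}}{16}+\frac{(-2)^j\,\Phi(\vt)}4
\end{equation}
for $i\in[m]$, $j\in[L]$ and $y\in Y_j$. The blocks have total mass $1/2$. Admissibility gives $0\le\vp(y)\le2^{j-L}/8$, so the pairs have total mass at most $1/2$. We choose $\vp(o)$ so that $\vp(K)=1/2$, and give the spare labels mass zero.

\begin{lemma}[Information Preservation]\label{lem:ip}
For every $\vt$, the distribution $\pi$ is $\alpha$-information preserving.
\end{lemma}
\begin{proof}
Fix $\vv\in\R^k$. Let $\beta_1$ and $\beta_2$ be the contributions of the first two parts of the mixture to $\|\vv\|_\pi=\E_{\cS\sim\pi}\sum_{S\in\cS}|\vv(S)|$. For an $s$-split of one block, the expected sum of $|\vv(S)|$ over its cells is
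\[
I=s|v_a|+\frac{1-s}2\big(|v_a+v_h|+|v_a+v_{h'}|\big)+\frac{1+s}2\big(|v_h|+|v_{h'}|\big).
\]
The triangle inequality gives $|v_a|\le I$, and clearly $|v_h|+|v_{h'}|\le2I$. Summing over the blocks and the other cells,
\begin{equation}\label{eq:beta}
|\vv(K)|+\sum_{z\notin K}|v_z|\le6\beta_1 .
\end{equation}
Let $\nu_j=\sum_{y\in Y_j}|v_y|$ and $e_j=\sum_{y\in Y_j}|\vv(Y_{j-1}\cup\{y\})|$. Then $\nu_j\le2\nu_{j-1}+e_j$ for $j\in[L]$, and $\sum_j2^{-j}e_j\le4\beta_2$. It follows that
\[
2^{-j}\nu_j\le\nu_0+4\beta_2\le6\beta_1+4\beta_2\le6\|\vv\|_\pi .
\]
Since $|v_o|\le|\vv(K)|+\sum_{j=1}^L\nu_j$, we conclude from \eqref{eq:beta} that
\[
\|\vv\|_1\le6\beta_1+2\sum_{j=1}^L\nu_j\le\big(6+12(2^{L+1}-2)\big)\|\vv\|_\pi\le24\cdot2^L\|\vv\|_\pi\le\|\vv\|_\pi/\alpha.\qedhere
\]
\end{proof}

Let $Q_{\vt}$ be the distribution on $\{0,1,\dots,m\}$ with $Q_{\vt}(0)=m/H$ and $Q_{\vt}(i)=t_i^2/H$ for $i\in[m]$. Set
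\[
\eta=4\tau2^{-L}\le192\,\alpha\tau .
\]
In this notation, $\vt$ is admissible exactly when $\Phi(\vt)\le\eta/(16\tau)$.

\begin{lemma}[Reduction]\label{lem:reduce}
An algorithm as in Theorem~\ref{thm:lower} yields an estimator that, for every admissible $\vt$, takes $N$ samples from $Q_{\vt}$ and returns $\Phi(\vt)$ within $\eta$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
For $0\le j\le L$, the mass $\vp(Y_j)$ equals $(-2)^j\Phi(\vt)/2$ plus a number that does not depend on $\vt$. By \eqref{eq:p}, the mass $\vp(Y_{j-1}\cup\{y\})$ therefore does not depend on $\vt$ for any $j\in[L]$ and $y\in Y_j$. Neither does $\vp(K)$. So, unless the first part of the mixture is used and the label lies in a block, the observed set has a fixed law.

The remaining case has probability $1/4$. It contributes probability $\mu_is_i^2/4=t_i^2/(4H)$ to the set $\{a_i\}$. It contributes $\mu_i(1-s_i^2)/16=1/(16H)$ to each of the $4m$ sets $\{h_i\}$, $\{h'_i\}$, $\{a_i,h_i\}$, $\{a_i,h'_i\}$. We can simulate this case from one sample $i\sim Q_{\vt}$: output $\{a_i\}$ if $i\ge1$, and a uniformly random one of these $4m$ sets if $i=0$.

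Run the algorithm on $N$ simulated samples. By Lemma~\ref{lem:ip}, with probability at least $1-\delta$ it returns $\vp(z^\star)=1/16+(-2)^L\Phi(\vt)/4$ within $\tau$. This determines $\Phi(\vt)$ within $\eta$.
\end{proof}

\subsection{Matching the Even Moments}

The samples depend on the squares $t_i^2$, while $\Phi(\vt)$ is close to the average of the $t_i$. We therefore need two priors with equal even moments and different means, as in \cite{LNS99,CL11}. To keep $\vt$ admissible we also need bounded second moments, so we give an explicit construction. In this subsection $\pi$ is the usual constant.

\begin{lemma}[Priors]\label{lem:priors}
There is an absolute constant $c_1>0$ such that, for every integer $D\ge1$, there are random variables $U_0,U_1\in[0,D]$ with
\[
\E[U_0^{2l}]=\E[U_1^{2l}]\ \text{ for }l\in[D],\qquad\E[U_0^2]=\E[U_1^2]\le30,\qquad\E[U_1]-\E[U_0]\ge c_1 .
\]
\end{lemma}
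\begin{proof}
Let $\theta_j=\pi j/(3D)$ for $-3D<j\le3D$, and let $\Alt(f)=\sum_j(-1)^jf(\theta_j)$. For an integer $l$, the value $\Alt(e^{\mathrm il\theta})$ is $6D$ if $l\equiv3D\pmod{6D}$, and zero otherwise. Let $\sigma(\theta)=|\sin(\theta/2)|$, and consider the Jackson kernel
\[
J(\theta)=\Big|\frac1D\sum_{l=0}^{D-1}e^{\mathrm il\theta}\Big|^4=\sum_{|l|\le2D-2}J_l\,e^{\mathrm il\theta}.
\]
Its coefficients $J_l$ are nonnegative and sum to $1$, and $J\le(D\sigma)^{-4}$.

For $0\le l\le D$, the function $J\sigma^{2l}$ is a trigonometric polynomial of degree less than $3D$, so $\Alt(J\sigma^{2l})=0$. Taking $l=0$, the sums of $J(\theta_j)$ over even and over odd $j$ have a common value $W\ge J(0)=1$. Let $U_0$ take the value $D\sigma(\theta_j)$ with probability $J(\theta_j)/W$ for even $j$, and define $U_1$ in the same way with odd $j$. The even moments up to order $2D$ then agree. For $j\ne0$ we have $D\sigma(\theta_j)\ge|j|/3$, and hence
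\[
W\le\sum_{j\ne0}\frac{81}{j^4}=O(1),\qquad\E[U_1^2]\le\sum_{j\ne0}\frac9{j^2}\le30 .
\]

To compare the means, we use the absolutely convergent Fourier series
\[
\sigma(\theta)=\frac2\pi-\frac2\pi\sum_{r\ne0}\frac{e^{\mathrm ir\theta}}{4r^2-1}.
\]
The constant term contributes nothing to $\Alt(J\sigma)$, and every other term contributes a nonpositive amount. For each $l$, keep only the term with $r=3D-l\in(0,6D)$. This gives
\[
-\Alt(J\sigma)\ge6D\cdot\frac2\pi\sum_l\frac{J_l}{4(6D)^2}=\frac1{12\pi D}.
\]
Therefore $\E[U_1]-\E[U_0]=-D\,\Alt(J\sigma)/W\ge1/(12\pi W)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}

Consider the estimator of Lemma~\ref{lem:reduce}. By the choice of $c$, both $\tau$ and $\eta$ are smaller than any prescribed absolute constant. Since $\eta\le192\alpha\tau$, the theorem follows from the next two claims.

\begin{claim}
It holds that $N=\Omega(\log(1/\delta)/\eta^2)$.
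\end{claim}
\begin{proof}
Compare $\vt=\bm0$ with $\vt'=(3\eta,\dots,3\eta)$. We have $\Phi(\vt)=0$ and $\Phi(\vt')=3\eta/\sqrt{1+9\eta^2}\in(2\eta,3\eta]$, so both are admissible. Under $Q_{\vt}$ every sample equals $0$. On this input the estimator must therefore answer in $[-\eta,\eta]$ with probability at least $1-\delta$. Under $Q_{\vt'}$ the same input occurs with probability $(1+9\eta^2)^{-N}$, and such an answer is wrong. Thus $\delta\ge(1-\delta)e^{-9N\eta^2}$, which proves the claim because $\delta\le1/3$.
\end{proof}

\begin{claim}
It holds that $N=\Omega(m/(\eta^2\log m))$.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:priors} with $D=\lceil\log_2(10m)\rceil$, and let $\gamma=5\eta/c_1$. Under hypothesis $\iota\in\{0,1\}$, let $t_1,\dots,t_m$ be independent copies of $\gamma U_\iota$. The means $\phi_\iota=\gamma\E[U_\iota]$ satisfy $\phi_1-\phi_0\ge5\eta$ and $\phi_\iota\le6\gamma$.

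We first show that the estimator distinguishes the hypotheses. Write $\bar t=\frac1m\sum_it_i$ and $\rho=\frac1m\sum_it_i^2$. From $t\le t\sqrt{1+t^2}\le t+t^2$ and $\bar t\le\sqrt\rho\le1+\rho$, we get
\[
\bar t-\rho\le\frac{\bar t}{1+\rho}\le\Phi(\vt)\le\bar t+\rho .
\]
The inequalities of Chebyshev and Markov give
\[
\Pr[|\bar t-\phi_\iota|>\eta/2]\le\frac{120\gamma^2}{m\eta^2}=O(1/m),\qquad\Pr[\rho>\eta/2]\le\frac{60\gamma^2}\eta=O(\eta).
\]
So $|\Phi(\vt)-\phi_\iota|\le\eta$ with probability at least $0.98$. In that case $\Phi(\vt)\le6\gamma+\eta\le\eta/(16\tau)$, and $\vt$ is admissible. The output of the estimator is thus within $2\eta$ of $\phi_\iota$, and identifies $\iota$, with probability at least $0.98\cdot\frac23>0.65$.

Next we pass to Poisson counts. Given $\vt$, let $N_0\sim\Poi(10N)$ and $N_i\sim\Poi(10Nt_i^2/m)$, for $i\in[m]$, be independent. Their sum is Poisson with mean at least $10N$, so it is at least $N$ with probability at least $0.99$. Given $\vt$ and the sum, listing $N_i$ copies of each $i$ in random order produces independent samples from $Q_{\vt}$. Hence a test based on the counts succeeds with probability at least $0.64$ under each hypothesis. The two laws of $(N_0,\dots,N_m)$ are therefore at total variation distance at least $0.28$.

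We now bound this distance from above. Under each hypothesis the counts are independent, and $N_0$ has the same law under both. For $i\ge1$, the count $N_i$ is Poisson with a random mean distributed as $V_\iota=10N\gamma^2U_\iota^2/m$. The variables $V_0,V_1$ share their first $D$ moments and lie in $[0,\kappa]$, where $\kappa=10N\gamma^2D^2/m$. Expanding $e^{-V}V^j/j!=\sum_{l\ge j}(-1)^{l-j}\binom ljV^l/l!$ gives
\[
\sum_{j\ge0}\Big|\E\Big[\frac{e^{-V_0}V_0^j}{j!}\Big]-\E\Big[\frac{e^{-V_1}V_1^j}{j!}\Big]\Big|\le\sum_{l>D}\frac{(2\kappa)^l}{l!}\le\sum_{l>D}\Big(\frac{2e\kappa}l\Big)^l .
\]
If $\kappa\le D/(4e)$, this is at most $2^{-D}$. The distance between the two laws of the counts is then at most $m2^{-D}\le0.1$, a contradiction. So $\kappa>D/(4e)$, that is,
\[
N>\frac m{40e\,\gamma^2D}=\Omega\Big(\frac m{\eta^2\log m}\Big).\qedhere
\]
\end{proof}

\end{document}
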